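# Loop flows that save energy in oscillator models of lossy power grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lossy power grid can possess several synchronous states, and those carrying loop flows are commonly regarded as wasteful. Here we determine when they are, for Kuramoto–Sakaguchi networks whose angular differences obey a bound $\gamma$ inside the range where the couplings are monotone. We find the exact cycle length below which no loop flow dissipates less than the winding-free state. For a uniform frustration $\phi$, this length is asymptotic to $12\pi\cos^2\phi/\gamma^3$ as $\gamma\to0$. Still for uniform frustration, we give a sharp, size-independent bound on the frequency gained by a loop flow, and we show that with equal dampings the largest ratio of the two losses grows linearly with the number of nodes. Finally, a state in the monotone range is linearly stable for every distribution of inertia if and only if it minimizes the losses among all flows that balance the nodes. At most one such state exists, and it can be a loop flow. We construct rings of identical lines and machines on which large inertia destabilizes all other states in the monotone range, including the winding-free one.

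---

**Synchronization and loop flows.** It has been known since Korsak [1] that the power flow equations of a meshed grid can have several stable solutions. These differ by the number of times the voltage phase winds around the cycles of the network. A nonzero winding number signals a loop flow, which uses the lines without delivering power [2]. In lossless networks, the winding numbers identify a state with small angular differences uniquely [3]. Delabays, Jafarpour, and Bullo [4] extended this picture to weakly dissipative networks (see also Refs. [5,6]). They also observed that coexisting states generally rotate at different frequencies, because they lose different amounts of power.

This raises the question that we study here: *which of the coexisting states dissipates least?*

**Linear flow networks.** In a resistor network, the currents that derive from a potential minimize the Joule heat, and any added circulation increases it [7]. The same holds for linearized AC flows when all lines have the same resistance-to-reactance ratio $R/X$. One therefore expects the winding-free state to be the most economical, and studies of loop flows treat them as a source of additional losses [2,8]. We are not aware of a theorem that compares the losses of different winding cells on a general nonlinear network.

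**Challenges in lossy oscillator systems.** Two lossy states do not differ by a circulation, since each line delivers less than it takes in. There is also no energy function, and stability can depend on inertia. Skar [9] and Gholami and Sun [10] gave sufficient conditions for stability, and Ref. [10] exhibits an unstable three-bus system. Eigenvalue bounds for Markov generators [11,12] yield further sufficient conditions when inertia is proportional to damping. These results concern one state at a time and do not relate its stability to the losses of its competitors.

**The lossy swing equations.** On a connected simple graph with $n$ nodes, we consider

$$m_i\ddot\theta_i+d_i\dot\theta_i=\omega_i-\sum_j a_{ij}h_{ij}(\theta_i-\theta_j),\qquad h_{ij}(x)=\sin(x-\phi_{ij})+\sin\phi_{ij}.\tag{1}$$

This is the Kuramoto–Sakaguchi model [13] with inertias $m_i\ge0$, dampings $d_i>0$, and injections $\omega_i$. Each edge $e=\{i,j\}$ has a weight $a_e>0$ and a frustration $\phi_e\in(0,\pi/2)$. Equation (1) describes a grid with fixed voltage amplitudes, in which $\tan\phi_e$ is the $R/X$ ratio of line $e$.

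**Objectives and contributions.** We compare states whose angular differences lie in the monotone range of the couplings, which is the setting of Ref. [4]. First, we determine exactly how long a cycle must be before a loop flow can save energy. Second, for uniform frustration, we determine how large the saving can be. Third, we show that minimal dissipation is equivalent to stability for all inertias. We conclude with a ring on which inertia selects a loop flow.

*Remark.* Several of our tools are classical. Proposition 1 adapts the flow-generating cycles of networks with gains [14]. Proposition 2 is Lagrangian duality with nodal prices. The edge-by-edge estimate in Theorem 4 follows the approach to the price of anarchy in Ref. [15]. Theorem 6 uses Kolmogorov's reversibility criterion [16] and the destabilization of a double frequency by circulatory forces [17].

## RESULTS

We first define the losses of a state and formulate the problem. We then describe three behaviors that complement the anomalies of Ref. [4]. Formal statements are given in the Methods Section, and the theorems are proved in the Supplementary Information.

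**Flows, winding numbers, and losses.** For angular differences $\Delta_{ij}=-\Delta_{ji}$ on the edges, let $P_i(\Delta)=\sum_ja_{ij}h_{ij}(\Delta_{ij})$. We call $\Delta$ a *balanced flow* with frequency $\Omega$ if

$$P_i(\Delta)=\omega_i-\Omega d_i\quad\text{for all }i.\tag{2}$$

It is a *synchronous state* of equation (1) if, in addition, every oriented cycle $\sigma$ has an integer winding number

$$q_\sigma=(2\pi)^{-1}\sum_{e\in\sigma}\Delta_e .$$

General balanced flows are those that phase shifters could realize [18].

A flow is *cohesive* if $|\Delta_e|<\pi/2-\phi_e$ on every edge, and *$\gamma$-cohesive* if $|\Delta_e|\le\gamma$ on every edge. We always assume $0<\gamma<\pi/2-\max_e\phi_e$. A cohesive state is *winding-free* if all its winding numbers vanish, and a *loop flow* otherwise.

Assigning half of the loss of each line to each of its ends gives the local and total losses

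$$\ell_i=\sum_ja_{ij}\sin\phi_{ij}\,(1-\cos\Delta_{ij}),\qquad W=\sum_i\ell_i=\sum_i\omega_i-\Omega\sum_id_i.\tag{3}$$

The last equality is the sum of equations (2). Thus a state dissipates less exactly when it rotates faster. Primes will denote the quantities of a second balanced flow $\Delta'$ of the same network.

**Problem setup and solution: The least dissipative winding cell.**

*Problem statement.* Suppose that a winding-free state $\Delta$ and a loop flow $\Delta'$ coexist and are both $\gamma$-cohesive. Can $W'<W$ hold, and by how much?

*Claim.* There is a critical length $N$, determined by $\gamma$ and the range of the frustrations. If all cycles have fewer than $N$ edges, then $W'\ge W$. On every ring with at least $N$ nodes, suitable parameters give $W'<W$.

Theorem 3 characterizes $N$ exactly. For $R/X=0.1$ on all lines and $\gamma=30^\circ$, it evaluates to $N=242$.

**Anomalous behaviors of loop flows.** The first two behaviors are stated for uniform frustration.

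*Anomaly A, loop flows reduce dissipation:* The gain in frequency is at most $s\max_i\ell_i/d_i$, with an explicit and optimal constant $s=s(\phi,\gamma)$ (Theorem 4). When the dampings are proportional to the local losses, $s$ is the supremum of the relative saving $(W-W')/W$. It is about $0.22\%$ for $R/X=0.1$ and $\gamma=30^\circ$, and it approaches about $20.9\%$ as $\phi\to0$ and $\gamma\to90^\circ$.

*Anomaly B, the network amplifies the saving:* With equal dampings, the largest ratio $W/W'$ on $n$ nodes is of order $n$, however small the fixed parameters $\phi$ and $\gamma$ are (Theorem 5). In our example, a long radial line is attached to a ring. The line is idle in the loop flow. In the winding-free state it must supply the small extra loss of the ring, and it dissipates along its whole length in doing so.

*Anomaly C, inertia can destabilize every state that wastes energy:* Without inertia, all cohesive states are stable. However, a cohesive state is stable for all inertias only if no balanced flow dissipates less, and otherwise three heavy rotors suffice to destabilize it (Theorem 6). Hence at most one cohesive state is stable for all inertias. In a lossless network, every cohesive state is.

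**Selection of a loop flow.** The state singled out in this way need not be winding-free. Theorem 7 gives rings of identical lines and machines, with injections of period three, that have both a winding-free state and a loop flow. The angular differences of both are arbitrarily small. When the common inertia is large, the loop flow is the only stable cohesive state.

## DISCUSSION

The linear theory fails for a specific reason. The marginal efficiency of a line is $\exp[-2\operatorname{artanh}(\tan\phi\tan\Delta)]$. Minimal dissipation requires these efficiencies to multiply to one around each cycle, whereas the winding-free state makes the angles add up to zero. For uniform frustration, the two conditions first differ at order $\Delta^3$. On a cycle with of the order of $\gamma^{-3}$ lines, the discrepancy can add up to half a turn, and a loop flow can then be the better state.

For uniform $R/X$ and moderate angles, Theorem 3 thus justifies the usual view of loop flows on all networks without very long cycles. Unequal $R/X$ ratios reduce the critical length to the order of $\gamma^{-1}$.

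Our extremal examples use tuned parameters, and we do not claim that they are typical of real grids. Voltage amplitudes are fixed throughout. The stability results concern cohesive states and do not exclude other attractors.

## METHODS

We first establish two comparison principles and then state the theorems.

**The affinity of a line.** For $|x|<\pi/2-\phi$, define

$$A_\phi(x)=\frac12\log\frac{\cos(x-\phi)}{\cos(x+\phi)}=\operatorname{artanh}(\tan\phi\tan x).$$

We write $A_e$ for $A_{\phi_e}$, and simply $A$ when the frustration is uniform. We have

$$A'(x)=\frac{\tan\phi}{1-\sin^2x/\cos^2\phi},\qquad \frac{A(x)}{\tan\phi}=x+\frac{x^3}{3\cos^2\phi}+O(x^5).\tag{4}$$

So $A$ is an odd increasing bijection onto $\mathbb R$, strictly convex for $x\ge0$.

Given two flows and an oriented edge $e=(i,j)$, put $x_e=(\Delta_e+\Delta'_e)/2$ and $\delta_e=\Delta'_e-\Delta_e$. On passing from $\Delta$ to $\Delta'$, the power sent by $i$ and the power received by $j$ increase by

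$$S_e=2a_e\cos(x_e-\phi_e)\sin\frac{\delta_e}2,\qquad R_e=2a_e\cos(x_e+\phi_e)\sin\frac{\delta_e}2.\tag{5}$$

If $\Delta$ is balanced with frequency $\Omega$, then $\Delta'$ is balanced with frequency $\Omega+\eta$ if and only if

$$\sum_{e\text{ into }i}R_e-\sum_{e\text{ out of }i}S_e=\eta d_i\quad\text{for all }i.\tag{6}$$

For any *prices* $p_i>0$, it follows that

$$\eta\sum_ip_id_i=\sum_{e=(i,j)}(p_jR_e-p_iS_e).\tag{7}$$

**Proposition 1.** *Let $\Delta\ne\Delta'$ be cohesive balanced flows with $W'\le W$. There is an oriented cycle $\sigma$ along which $\delta_e>0$ and for which $\sum_{e\in\sigma}A_e(x_e)\le0$. If $W'<W$, the sum can be taken negative.*

*Proof.* Delete the edges with $\delta_e=0$ and orient the others so that $\delta_e>0$. Give edge $e$ the cost $2A_e(x_e)$. By equation (5), $R_e=\exp[-2A_e(x_e)]S_e>0$.

Suppose that no directed cycle has negative cost. Let $\log p_j$ be the least cost of a directed walk ending at $j$, the empty walk included. Then $p_jR_e\le p_iS_e$ on every edge, so $\eta\le0$ by equation (7), and $W'\ge W$.

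If every directed cycle has positive cost, first subtract a small constant from all edge costs. The same construction then gives strict inequalities, and $W'>W$. ∎

For two synchronous states, this cycle has $q'_\sigma>q_\sigma$. Distinct cohesive states therefore have distinct winding vectors, whatever the frustrations. This is the uniqueness property conjectured in Ref. [4]. It also follows from the usual maximum principle, and we use it only as a tool.

**Proposition 2.** *Given prices $p$ and an edge $e=(i,j)$, define $z_e$ by $A_e(z_e)=\frac12\log(p_j/p_i)$. For any two flows,*

$$p_jR_e-p_iS_e=a_e(p_i+p_j)\sin\phi_e\,\frac{\cos(\Delta'_e-z_e)-\cos(\Delta_e-z_e)}{\cos z_e}.\tag{8}$$

*Proof.* We have $p_j-p_i=(p_i+p_j)\tan\phi_e\tan z_e$. By equation (5), both sides equal $2a_e(p_i+p_j)\sin\phi_e\sin(\delta_e/2)\sin(z_e-x_e)/\cos z_e$. ∎

**The critical cycle length.** Fix $0<\phi_-\le\phi_+<\pi/2$ and $0<\gamma<\pi/2-\phi_+$. Let $\underline A(x)$ equal $A_{\phi_-}(x)$ for $x\ge0$ and $A_{\phi_+}(x)$ for $x<0$. Let $N$ be the least $k$ for which there are $x_1,\dots,x_k\in(-\gamma,\gamma)$ with

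$$\sum_ex_e=\pi,\qquad\sum_e|x_e|\le k\gamma-\pi,\qquad\sum_e\underline A(x_e)<0.\tag{9}$$

**Theorem 3.** *The number $N$ is finite. For networks with frustrations in $[\phi_-,\phi_+]$, the following hold.*

*(a) If every cycle has fewer than $N$ edges, no $\gamma$-cohesive loop flow dissipates less than a $\gamma$-cohesive winding-free state.*

*(b) On a ring with $n\ge N$ nodes and any given dampings, there are weights, frustrations, and injections for which two such states coexist with $W'<W$.*

*(c) As $\gamma\to0$ with $\phi_\pm$ fixed,*

$$N\sim\frac{12\pi\cos^2\phi}{\gamma^3}\ \text{ if }\phi_-=\phi_+=\phi,\qquad N\sim\frac{2\pi}{\gamma}\,\frac{\tan\phi_+}{\tan\phi_+-\tan\phi_-}\ \text{ if }\phi_-<\phi_+.$$

*Example.* Take $\tan\phi_\pm=0.1$ and $\gamma=\pi/6$. The line through $(-\gamma,A(-\gamma))$ that is tangent to the positive branch of $A$ lies below the graph on $[-\gamma,\gamma]$. Numerically, it vanishes at $x\approx0.012998$, so equation (9) forces $k>241$. Conversely, 78 entries close to $-\gamma$ and 164 entries close to $14\pi/164$ satisfy equation (9), with $\sum A\approx-4\times10^{-4}$. Hence $N=242$.

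**The size of the saving.** Let the frustration be uniform and $0<\gamma<\pi/2-\phi$. The equation

$$\frac{A(y)}{\gamma\tan\phi}-1=\frac{\sin[(\gamma-y)/2]}{\sqrt{\cos y}\,\sin(\gamma/2)}\tag{10}$$

has a unique root $y_*\in(0,\gamma)$ (Section S2). Let $\sqrt s$ be the common value of its two sides at $y_*$, and put $\beta=A(y_*)/\gamma=(1+\sqrt s)\tan\phi$.

**Theorem 4.** *On a network with uniform frustration $\phi$, let $\Delta_{ij}=\theta_i-\theta_j$, with $\theta\in\mathbb R^n$, be a $\gamma$-cohesive winding-free state. Every balanced flow satisfies*

$$\Omega'-\Omega\le s\max_i\frac{\ell_i}{d_i},\qquad W-W'\le s\,W\exp[2\beta(\max\theta-\min\theta)].\tag{11}$$

*The constant in the first bound is optimal. For every $s'\in(0,s)$, there is a ring with $d_i=\ell_i$ and $\max\theta-\min\theta=\gamma$ that has a $\gamma$-cohesive loop flow with $\Omega'-\Omega=(W-W')/W>s'$.*

The exponential factor tends to one as $\phi\to0$ at bounded phase spread. The next result shows that it cannot be dropped.

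**Theorem 5.** *Fix a uniform frustration $\phi$ and $\gamma<\pi/2-\phi$. Let $\rho(n)$ be the supremum of $W/W'$ over networks with $n$ nodes and equal dampings, where $\Delta$ is winding-free, $\Delta'$ is a loop flow, and both are $\gamma$-cohesive. There are $c,C>0$, depending only on $\phi$ and $\gamma$, such that*

$$1+cn\le\rho(n)\le1+Cn\quad\text{for all }n\ge N.$$

**Dissipation and inertia.** At a cohesive state, put $w_{ij}=a_{ij}\cos(\Delta_{ij}-\phi_{ij})$, which is positive on edges, and $(Lv)_i=\sum_jw_{ij}(v_i-v_j)$. Let $M$ and $D$ be the diagonal matrices of inertias and dampings. The state is *linearly stable* if $\det(\lambda^2M+\lambda D+L)$ has a simple root at zero and all other roots in the open left half-plane. The states themselves do not depend on $M$.

**Theorem 6.** *For a cohesive synchronous state, with arbitrary weights, dampings, and frustrations $\phi_e\in(0,\pi/2)$, the following are equivalent.*

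*(a) No balanced flow dissipates less.*

*(b) $\sum_{e\in\sigma}A_e(\Delta_e)=0$ for every cycle $\sigma$.*

*(c) The state is linearly stable for all inertias $m_i\ge0$.*

*At most one cohesive state has these properties. For any cohesive state without them, there are three nodes such that, whatever the other inertias, suitable inertias at these three produce an exponentially growing mode.*

*Remark.* Condition (b) always holds on trees, and it holds for the in-phase state when $\omega=0$. So in an unloaded network, every loop flow can be destabilized by inertia. In a loaded meshed network, (b) imposes one equation per independent cycle, and there may be no state that satisfies it.

**Theorem 7.** *Fix $\phi\in(0,\pi/2)$. For all large $r$, there are injections on the ring of $3r$ nodes, with $a_e=d_i=1$ and $\phi_e=\phi$, with the following properties.*

*(a) A winding-free state and a state of winding number one coexist, both with angular differences $O(r^{-1/3})$.*

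*(b) The second state minimizes the losses among all balanced flows.*

*(c) For every sufficiently large common inertia $m_i=m$, the second state is the only linearly stable cohesive state.*

---

# Supplementary Information

### Section S1. Proof of Theorem 3

**Part (a).** Suppose $W'<W$. Let $\sigma$ be the cycle given by Proposition 1, with $k$ edges. Since $q_\sigma=0$ and $\delta_e>0$ along $\sigma$, we have $q'_\sigma\ge1$ and

$$\sum_{e\in\sigma}x_e=\sum_{e\in\sigma}\frac{\delta_e}2=\pi q'_\sigma .$$

Moreover, $|x_e|+\delta_e/2=\max(|\Delta_e|,|\Delta'_e|)\le\gamma$. Thus $|x_e|<\gamma$ and $\sum|x_e|\le k\gamma-\pi$. Also $\sum\underline A(x_e)\le\sum A_e(x_e)<0$.

Shrink the positive entries until $\sum x_e=\pi$. This preserves both inequalities, so equation (9) holds and $k\ge N$.

**Part (b).** Pad a solution of equation (9) with zeros to length $n$, and let edge $e$ run from node $e$ to node $e+1$. Choose $\phi_e\in\{\phi_-,\phi_+\}$ so that $A_e(x_e)=\underline A(x_e)$. Put

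$$\delta_e=\frac{2\pi(\gamma-|x_e|)}{\sum_f(\gamma-|x_f|)},\qquad\Delta_e=x_e-\frac{\delta_e}2,\qquad\Delta'_e=x_e+\frac{\delta_e}2 .$$

The denominator is at least $\pi$, so both flows are $\gamma$-cohesive. Their winding numbers are $0$ and $1$.

With $\eta=1$, equation (6) reads

$$S_e=\exp[2A_e(x_e)]\,(S_{e+1}+d_{e+1}).$$

Composing these relations around the ring gives an affine map with a positive constant term and slope $\exp[2\sum A_e(x_e)]<1$. Hence there is a unique solution $S$. It is positive and depends linearly on $d$.

Define the weights by equation (5) and take $\omega=P(\Delta)$. Then $\Delta$ and $\Delta'$ are synchronous states with frequencies $0$ and $1$, so $W'<W$.

**Finiteness.** Since $\underline A\le A_{\phi_-}$, it suffices to treat uniform frustration. For $0<y<\pi/2-\phi$, define $\xi(y)$ by $2A(\xi)=A(y)$. Strict convexity gives $y/2<\xi<y$, and equation (4) gives

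$$2\xi(y)-y\sim\frac{y^3}{4\cos^2\phi}\quad\text{as }y\to0.\tag{S1}$$

Take $y<\gamma$ and an integer $r>\max\{\pi/(2\xi-y),\,2\pi/\gamma\}$. Use $r$ entries equal to $-y$ and $2r$ entries equal to $(y+\pi/r)/2<\xi$. Their sum is $\pi$, their affinities have a negative sum, and $\sum|x_e|=2ry+\pi\le3r\gamma-\pi$. Thus $N\le3r$.

**Part (c), uniform frustration.** Taking $y=\gamma-\gamma^2$ above and using equation (S1) gives the upper bound.

For the lower bound, $(x+\gamma)(x-\gamma/2)^2\ge0$ implies $x^3\ge\frac34\gamma^2x-\frac14\gamma^3$ on $[-\gamma,\gamma]$. By equation (4), any solution of equation (9) therefore satisfies

$$0>\sum_e\frac{A(x_e)}{\tan\phi}\ge\pi-k\left[\frac{\gamma^3}{12\cos^2\phi}+O(\gamma^5)\right].$$

**Part (c), unequal frustrations.** Put $t_\pm=\tan\phi_\pm$. Let the negative entries add up to $-v$, so that the positive ones add up to $\pi+v$. The two inequalities in equation (9) become

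$$k\gamma\ge2\pi+2v,\qquad t_-(\pi+v)<t_+v\,[1+O(\gamma^2)].$$

The threshold for the second one is $v=\pi t_-/(t_+-t_-)+O(\gamma^2)$, which gives the lower bound on $N$.

Conversely, take $v$ just above this threshold and $k=\lceil(2\pi+2v)/\gamma\rceil$. The two sums can be split into at most $(\pi+2v)/\gamma+2\le k$ entries of modulus less than $\gamma$. Padding with zeros gives the matching upper bound. ∎

### Section S2. Proof of Theorem 4

For $x,z\in(0,\pi/2)$, put $X=\tan(x/2)$ and $Z=\tan(z/2)$. Then

$$\frac{\sin[(x-z)/2]}{\sqrt{\cos z}\,\sin(x/2)}=\frac{1-Z/X}{\sqrt{1-Z^2}}.\tag{S2}$$

The derivative of this expression in $Z$ has the sign of $Z-1/X<0$. So, as $y$ runs over $(0,\gamma)$, the right side of equation (10) decreases from $1$ to $0$. The left side increases from $-1$ to a positive value. The root $y_*$ is therefore unique, and $0<s<1$.

**An inequality for one edge.** Let $b=1+\sqrt s$ and $z(x)=A^{-1}(\beta x)$. For $0<x\le\gamma$, define

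$$F(x)=\frac{1-\cos(x-z(x))}{\cos z(x)\,(1-\cos x)}=\frac{(1-Z/X)^2}{1-Z^2},$$

where the second form is the square of equation (S2). The function $z$ is increasing and concave, with $z'(0)=b$ and $z(\gamma)=y_*$. In particular, $F(0^+)=F(\gamma)=s$. We claim that $F\le s$ throughout.

Suppose first that $z(x)>x$. Then

$$\frac{2Z}{1-Z^2}=\tan z=\frac{\tanh\beta x}{\tan\phi}\le bx\le2bX .$$

Hence $0<Z/X-1\le b(1-Z^2)-1\le(b-1)(1-Z^2)$, and $F\le(b-1)^2=s$.

By concavity, the remaining points form an interval ending at $\gamma$, on which $z'\le z/x$ and $z\le x$. There,

$$\frac{d}{dx}\log\frac ZX=\frac{z'}{\sin z}-\frac1{\sin x}\le\frac1x\left(\frac z{\sin z}-\frac x{\sin x}\right)\le0 .$$

Thus $1-Z/X$ is nonnegative and nondecreasing, while $Z$ increases. So $F$ is nondecreasing on this interval, and $F\le F(\gamma)=s$.

**The bounds.** Take the prices $p_i=\exp(-2\beta\theta_i)$ and orient the edges so that $\Delta_e\ge0$. Then $z_e=z(\Delta_e)$. Proposition 2 and the claim give

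$$p_jR_e-p_iS_e\le s\,a_e(p_i+p_j)\sin\phi\,(1-\cos\Delta_e).\tag{S3}$$

This also holds when $\Delta_e=0$, since the left side is then nonpositive. By equation (7),

$$(\Omega'-\Omega)\sum_ip_id_i\le s\sum_ip_i\ell_i .$$

The first bound in equation (11) follows at once. The second is trivial if $\Omega'\le\Omega$. Otherwise it follows from $W-W'=(\Omega'-\Omega)\sum d_i$, on replacing $p_i$ by its minimum on the left and its maximum on the right.

**Optimality.** Fix $s'\in(0,s)$. Choose $r\ge2$ so large that $F(\gamma/r)>s'$ and $z(\gamma/r)>\gamma/r$. Consider a block consisting of one edge with $\Delta_e=-\gamma$ followed by $r$ edges with $\Delta_e=\gamma/r$.

For $\tilde\beta$ near $\beta$, put $\Delta'_e=A^{-1}(\tilde\beta\Delta_e)$, and let $F_e$ be the value $F(|\Delta_e|)$ computed with $\tilde\beta$. By continuity, every edge has

$$\Delta'_e>\Delta_e,\qquad|\Delta'_e|<\gamma,\qquad F_e>s'.$$

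The sum of $\Delta'$ over the block is $rA^{-1}(\tilde\beta\gamma/r)-A^{-1}(\tilde\beta\gamma)$. It is positive, and it is strictly increasing in $\tilde\beta$ by strict concavity of $A^{-1}$ on the positive axis. Choose $\tilde\beta$ so that this sum is a rational multiple of $2\pi$. Join enough blocks into a ring for $\Delta'$ to have an integer winding number. The angles $\Delta$ have winding number zero and phase spread $\gamma$.

Let $S^0_e,R^0_e>0$ be the quantities (5) for unit weights, and let $\ell^0_e=\sin\phi\,(1-\cos\Delta_e)$. For $\eta\ge0$, define the strictly decreasing functions

$$g_e(\eta)=\frac{R^0_e-\eta\ell^0_e}{S^0_e+\eta\ell^0_e}.$$

With the prices $p_i=\exp(-2\tilde\beta\theta_i)$ we have $z_e=\Delta'_e$. Equation (8) then reads $p_jR^0_e-p_iS^0_e=F_e(p_i+p_j)\ell^0_e$, that is, $g_e(F_e)=p_i/p_j$. Hence all $g_e(s')$ are positive and their product exceeds one.

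Increase $\eta$ from $s'$ toward the first zero of a factor. At some $\eta>s'$, all factors are positive and $\prod_eg_e(\eta)=1$. We can therefore choose positive weights around the ring with

$$a_{e+1}(S^0_{e+1}+\eta\ell^0_{e+1})=a_e(R^0_e-\eta\ell^0_e).$$

This is equation (6) with $d_i=\ell_i$. Taking $\omega=P(\Delta)$ gives two synchronous states with $\Omega'-\Omega=\eta$ and $W-W'=\eta\sum\ell_i=\eta W$. ∎

### Section S3. Proof of Theorem 5

By rescaling $\Omega$, we may assume $d_i=1$.

**Upper bound.** For $0\le y\le\gamma/2$, the inequality $\cos\phi>\sin\gamma$ gives

$$\frac{\sin^2y}{\cos^2\phi}<\frac1{4\cos^2(\gamma/2)}<\frac12 .$$

By equation (4), $A(\gamma/2)<\gamma\tan\phi<A(y_*)$. Hence $\kappa=2y_*/\gamma-1$ lies in $(0,1)$.

Use the prices and orientations of equation (S3). Concavity gives $z_e\ge(y_*/\gamma)\Delta_e$. If the expression (8) is positive, then $|\Delta'_e-z_e|<|\Delta_e-z_e|$, so

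$$\Delta'_e>\min(\Delta_e,\,2z_e-\Delta_e)\ge\kappa\Delta_e .$$

Concavity of the sine then gives $1-\cos\Delta_e\le\kappa^{-2}(1-\cos\Delta'_e)$.

Thus, on every edge, equation (S3) remains true with $s$ replaced by $s\kappa^{-2}$ and $\Delta_e$ by $\Delta'_e$ on the right. Summing gives $\Omega'-\Omega\le s\kappa^{-2}\max_i\ell'_i$. Therefore $W-W'\le s\kappa^{-2}nW'$.

**Lower bound.** Attach a path with nodes $1,\dots,n-N$ to a node $0$ of a ring with $N$ nodes. On the edge from $k$ to $k-1$, set $\Delta=\gamma$ and $\Delta'=0$. Define its weight $a_k$ by

$$a_kh(\gamma)+a_{k+1}h(-\gamma)=1,\qquad a_{n-N+1}=0 .$$

This is equation (6) at the nodes of the path, with $\eta=1$. Since $0<-h(-\gamma)<h(\gamma)$, these weights are positive and at most $1/[h(\gamma)+h(-\gamma)]$.

On the ring, use the construction of Theorem 3(b) with a fixed solution of equation (9). Apply it with damping $1+a_1|h(-\gamma)|$ at node $0$ and damping $1$ elsewhere. The excess at node $0$ cancels the contribution of the path, so equation (6) holds on the whole network with unit dampings and $\eta=1$. Take $\omega=P(\Delta)$.

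The ring weights depend linearly on the dampings used, so they are bounded independently of $n$. The path dissipates nothing in the loop flow. Hence $W'\le1/c$ for some $c=c(\phi,\gamma)>0$, while $W-W'=n$. ∎

### Section S4. Proof of Theorem 6

Since $w_{ij}/w_{ji}=\exp[2A_e(\Delta_{ij})]$, condition (b) is equivalent to the existence of positive prices with

$$p_iw_{ij}=p_jw_{ji}\quad\text{on every edge.}\tag{S4}$$

We use two standard facts about the Laplacian $L$ of a strongly connected digraph with positive weights [19]. It has a positive left null vector. Its proper principal submatrices have positive determinants and entrywise nonnegative inverses.

**(b) implies (a), and uniqueness.** For the prices (S4) we have $z_e=\Delta_e$. Every term (8) is then nonpositive, and it vanishes only if $\Delta'_e=\Delta_e$ modulo $2\pi$. By equation (7), every balanced flow has $W'\ge W$, and the inequality is strict for every other cohesive state.

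**(a) implies (b).** The column of the Jacobian of $P$ belonging to $e=(i,j)$ has entries $w_{ij}$ at $i$ and $-w_{ji}$ at $j$. A nonzero left null vector satisfies equation (S4), and by connectedness its entries have one strict sign.

If (b) fails, the Jacobian is therefore surjective. Then $P(\Delta')=\omega-(\Omega+\eta)d$ is solvable for small $\eta>0$, which contradicts (a).

**(b) implies (c).** The matrix $\operatorname{diag}(p)L$ is a symmetric Laplacian. Suppose $(\lambda^2M+\lambda D+L)v=0$ with $v\ne0$. Multiplying by $v^*\operatorname{diag}(p)$ gives

$$\hat m\lambda^2+\hat d\lambda+\hat l=0,\qquad\hat m,\hat l\ge0,\quad\hat d>0 .$$

Hence $\lambda=0$ or $\operatorname{Re}\lambda<0$. The derivative of the determinant at zero is $\sum_id_i\det L_{(i)}>0$, where $L_{(i)}$ omits row and column $i$. So the zero root is simple.

**If (b) fails, three rotors destabilize the state.** Let $p$ be a positive left null vector of $L$, and put $\tilde L=\operatorname{diag}(p)L$. This matrix has zero row and column sums, and it is not symmetric.

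Delete the row and column of any node, which we label $3$. The remaining matrix is not symmetric, since the zero sums would otherwise make $\tilde L$ symmetric. Its inverse $\Gamma$ therefore has $\Gamma_{12}\ne\Gamma_{21}$ for two nodes, which we label $1$ and $2$.

Let $I$ be the set of the other nodes, and let $K$ be the $3\times3$ Schur complement of $\tilde L_{II}$ in $\tilde L$. If $I$ is empty, $K=\tilde L$. The matrix $K$ has zero row and column sums. Its off-diagonal entries are nonpositive, because $\tilde L_{II}^{-1}\ge0$. Its leading $2\times2$ block is the inverse of the corresponding block of $\Gamma$, so $K$ is not symmetric. Consequently,

$$K=\begin{pmatrix}c_2+c_3&-c_3-J&-c_2+J\\-c_3+J&c_1+c_3&-c_1-J\\-c_2-J&-c_1+J&c_1+c_2\end{pmatrix},\qquad c_i\ge|J|>0 .$$

Put $Q=c_1c_2+c_2c_3+c_3c_1$ and $\mu_i=Q/c_i$. Each principal $2\times2$ minor of $K$ equals $Q+J^2$. Thus $\operatorname{diag}(\mu)^{-1}K$ has trace $2$, and its principal $2\times2$ minors add up to $1+J^2/Q$. Its eigenvalues are

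$$0,\qquad1\pm\mathrm iJ/\sqrt Q .$$

Keep the inertias on $I$ fixed. Set $m_i=\mu_i/(p_i\varepsilon^2)$ for $i=1,2,3$, and $\lambda=\varepsilon\zeta$. As $\varepsilon\to0$,

$$\det\!\big[\operatorname{diag}(p)(\lambda^2M+\lambda D+L)\big]\longrightarrow\det\tilde L_{II}\cdot\det\!\big[\zeta^2\operatorname{diag}(\mu)+K\big],$$

locally uniformly in $\zeta$. The limit is a nonzero polynomial that vanishes at both square roots of the nonreal number $-1-\mathrm iJ/\sqrt Q$. One of these has positive real part. By Hurwitz's theorem, there is a root with $\operatorname{Re}\lambda>0$ for all small $\varepsilon$. This proves the last assertion, and hence that (c) implies (b). ∎

### Section S5. Proof of Theorem 7

**The two states.** By equation (S1), for large $r$ there is $y=O(r^{-1/3})$ with $2\xi(y)-y=2\pi/r$. Let $\Delta'$ repeat the pattern $(\xi,\xi,-y)$ around the ring, and put $\omega=P(\Delta')$. Then $\Delta'$ is a cohesive state of winding number one. Its affinities add up to zero, so Theorem 6 gives (b) and stability for every inertia.

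The injections have period three and are $O(y)$. For real phases of period three, equation (2) reduces to the same equation on a triangle. There, the map $(\theta,\Omega)\mapsto P+\Omega\mathbf 1$, from $\mathbf 1^\perp\times\mathbb R$ to $\mathbb R^3$, has the differential

$$(\theta,\Omega)\mapsto3\cos\phi\;\theta+\Omega\mathbf 1$$

at the origin. This differential is invertible, so the inverse function theorem provides a solution of size $O(y)$. Its periodic extension is a cohesive winding-free state, which proves (a).

**Instability of the other states.** By Proposition 1, each winding number carries at most one cohesive state, so there are finitely many. Rotation by three nodes preserves the equations and the winding number. The angular differences of each cohesive state therefore have period three.

Consider a cohesive state other than $\Delta'$. Let $\Pi_+$ and $\Pi_-$ be the products of $w_{i,i+1}$ and of $w_{i+1,i}$ over one period. By Theorem 6, condition (b) of that theorem fails, so $\Pi_+\ne\Pi_-$.

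Put $\vartheta=2\pi/r$. The three-dimensional space of vectors with $v_{i+3}=\exp(\mathrm i\vartheta)v_i$ is invariant under $L$. In the determinant of the restriction, only the two cyclic permutations contribute terms that depend on $\vartheta$, and the determinant vanishes when $\vartheta$ is replaced by zero. It therefore equals

$$\Pi_+[1-\exp(\mathrm i\vartheta)]+\Pi_-[1-\exp(-\mathrm i\vartheta)].$$

For $r\ge3$ this is not real, so $L$ has a nonreal eigenvalue $\Lambda$.

With $m_i=m$ and $d_i=1$, the roots of $m\lambda^2+\lambda+\Lambda=0$ are characteristic roots of the state. They satisfy $\sqrt m\,\lambda\to\pm\sqrt{-\Lambda}$ as $m\to\infty$, so one of them has positive real part for all large $m$. Since there are finitely many states to consider, one threshold on $m$ serves for all of them. This proves (c). ∎
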